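# Self-Instrumented Factor Analysis: A Rank Condition for Latent Dynamic Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a latent factor model is identified if its loadings move for reasons the econometrician does not observe. The loadings may change rapidly and need no static component, parametric law, or instrument. Only their autocovariances are held constant. We give a rank condition that is sufficient for global identification and, under a mild symmetry, necessary. It values one lag of loading persistence at one instrument: with nonsingular autocovariances, $r<K$ relevant instruments and $H$ lags identify $K$ factors if and only if $r+H\ge K+1$. Least squares then recovers the number of factors and estimates them at rate $\sqrt N$, including factors invisible to both principal components and instrumented principal components. The same moments identify the part of the pricing error that instrumented principal components must normalize away.

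## 1 Introduction

A factor model splits each observation into exposures to a few common shocks and a remainder. Exposures are seldom fixed. But once they vary over both individuals and dates, there are more loadings than data points, and something must be assumed before the factors mean anything. Kelly, Pruitt, and Su (2019a, henceforth KPS) assume that observed instruments predict the loadings through a constant matrix. Their Instrumented Principal Component Analysis (IPCA) recovers the factors that the instruments reach, and treats the unexplained part of the loadings as noise.

The idea of this paper is that this noise can identify the factors by itself. If loadings have some persistence, past residuals carry information about current loadings. They are unusual instruments, since their first stage depends on past factors that are also unknown. We show when this circular system has a unique solution.

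We work with the KPS model, including the intercept of Kelly, Pruitt, and Su (2019b). For $i=1,\dots,N$ and $t=1,\dots,T$,

$$x_{i,t}=c_{i,t}\alpha+\beta_{i,t}^\top f_t+\mu_{i,t},\tag{1}$$

$$\beta_{i,t}^\top=c_{i,t}\Gamma+\eta_{i,t}^\top.\tag{2}$$

The scalar $x_{i,t}$ and the $1\times L$ instrument vector $c_{i,t}$ are observed. The $K\ge1$ factors $f_t$ are not. We allow the rank $r$ of $\Gamma$ to be less than $K$, and we allow $L=0$.

A population cross-sectional regression of $x_{i,t}$ on $c_{i,t}$ has slope $b_t$ and residual $e_{i,t}=\eta_{i,t}^\top f_t+\mu_{i,t}$. Let $m_{t,h}$ be the cross-sectional mean of $e_{i,t}e_{i,t-h}$. If $\eta$ and $\mu$ are uncorrelated and have autocovariances $R_h$ and $\rho_h$, then

$$b_t=\alpha+\Gamma f_t,\qquad m_{t,h}=\rho_h+f_t^\top R_hf_{t-h},\quad h=1,\dots,H.\tag{3}$$

Everything on the right-hand sides is unknown. IPCA rests on the first equation. We study the whole system.

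For comparison, consider the existing ways to handle moving loadings. Principal component analysis (PCA) tolerates fluctuations around a pervasive static loading (Stock and Watson 2002; Bates et al. 2013). Mikkelsen, Hillebrand, and Urga (2019) estimate stationary autoregressive loadings after such a PCA step. Local PCA requires loadings that are smooth in time (Motta, Hafner, and von Sachs 2011; Su and Wang 2017) or in an observed state (Pelger and Xiong 2022). IPCA and projected PCA (Fan, Liao, and Wang 2016) require instruments that reach every factor. State-space methods specify a parametric law of motion (Del Negro and Otrok 2008). System (3) requires none of these.

The closest precedents for (3) lie elsewhere. When $K=1$ and $\rho_h=0$, it has the explicit solution $f_t^2\propto m_{t,1}m_{t+1,1}/m_{t+1,2}$. This is the principle behind calibrating sensor gains from a Toeplitz covariance (Paulraj and Kailath 1985). Earnings models attach date-specific prices to scalar latent components with specified dynamics (Baker and Solon 2003; Doris, O'Neill, and Sweetman 2013; Lochner, Park, and Shin 2018). When every $R_h$ is known to be the identity and $\rho_h=0$, (3) is a Gram matrix completion problem (Singer and Cucuringu 2010).[1] We know of no identification result for several factors with unrestricted matrix autocovariances. Our findings are as follows.

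**Identification:** Theorem 1 is the main result. The model is identified if every $k$-dimensional set of factor directions missed by the instruments appears in the loading autocovariances at $k+1$ or more lags. This holds for every parameter value satisfying the condition and almost every factor path, against all competing parameters with at most $K$ factors. The condition is also necessary whenever each $R_h$ has the same kernel as its transpose.

**Rotations:** With latent dynamic loadings, the usual rotational ambiguity could be replaced by an arbitrary nonlinear transformation of the whole factor path. We show that it is not, and describe the remaining ambiguity exactly. Generically it is one constant rotation, together with an alternating sign when no instrument is relevant.

**Asymptotics:** A least squares fit of (3) selects $K$ consistently and converges at rate $\sqrt N$. This is the rate that Bai (2003) and KPS obtain for factors with static or instrumented loadings. In the generic case the estimator is asymptotically normal. With one relevant instrument, the rate generically extends to long panels with no restriction linking $N$ and $T$.

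**Characteristics and Covariances:** IPCA identifies $\alpha$ only up to the column space of $\Gamma$. Within that space it cannot tell a reward for a characteristic from a reward for the exposure that the characteristic predicts. System (3) separates the two whenever each factor's loading error has some persistence.

[1] The use of algebraic independence as the notion of a generic configuration comes from rigidity theory (Connelly 2005). Our condition resembles the row-deletion condition of Anderson and Rubin (1956) for static factor analysis. Lagged outcomes have long served as instruments in panels with static loadings (Holtz-Eakin, Newey, and Rosen 1988).

## 2 The Data Generating Process

### 2.1 Stochastic Panel

As in the stochastic panel of KPS, a $\sigma$-algebra $\mathfrak F$ holds the common information for all dates, including the factors. Given $\mathfrak F$, the histories $(c_{i,t},\eta_{i,t},\mu_{i,t})_t$ are independent and identically distributed across $i$. Stationarity of the factors is needed only in Section 5.2.

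### 2.2 Specific Assumptions

Fix $H\ge1$. The following assumptions are maintained throughout.

**Assumption 1 (Instruments).** *Given $\mathfrak F$, the variables $c_{i,t}$ and $e_{i,t}$ have finite fourth moments, $\mathbb E[c_{i,t}^\top c_{i,t}\mid\mathfrak F]$ is nonsingular, and $\mathbb E[c_{i,t}^\top e_{i,t}\mid\mathfrak F]=0$.*

**Assumption 2 (Constant Autocovariances).** *For $h=1,\dots,H$ there are constants $R_h\in\mathbb R^{K\times K}$ and $\rho_h\in\mathbb R$ such that*

$$\mathbb E[\eta_{i,t}\eta_{i,t-h}^\top\mid\mathfrak F]=R_h,\qquad \mathbb E[\mu_{i,t}\mu_{i,t-h}\mid\mathfrak F]=\rho_h,\qquad \mathbb E[\eta_{i,t}\mu_{i,t\pm h}\mid\mathfrak F]=0.$$

**Assumption 3 (Continuous Factors).** *The vector $(f_1,\dots,f_T)$ has a Lebesgue density.*

Assumptions 1 and 2 give (3). Assumption 2 is the counterpart of a constant $\Gamma$. It holds if $\eta$ and $\mu$ are uncorrelated, centered, stationary processes independent of $\mathfrak F$. It permits individual fixed effects and any stationary serial correlation in $\mu$, and it leaves variances free to change over time. It excludes random-walk loadings.

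Assumption 3 serves only to exclude a null set of paths. The factors can equally be treated as fixed parameters outside that set.

Unadorned symbols denote true values. Write $\varphi=(\alpha,\Gamma,(R_h,\rho_h)_{h\le H})$ and $\theta^0=(\varphi,f_1,\dots,f_T)$. A candidate parameter is written $\tilde\theta$ and may have any number of factors. The polynomial map $M(\tilde\theta)$ stacks the right-hand sides of (3) over $t\le T$ and $h\le\min(H,t-1)$.

## 3 Estimation and Normalization

### 3.1 Estimation as Optimization

At each date, regress $x_{i,t}$ on $c_{i,t}$ to obtain $\hat b_t$ and residuals $\hat e_{i,t}$. Put $\hat m_{t,h}=N^{-1}\sum_i\hat e_{i,t}\hat e_{i,t-h}$ and stack these statistics in $\hat M$. They are smooth functions of cross-sectional second moments. For fixed $T$, the central limit theorem and the delta method give, conditionally on $\mathfrak F$,

$$\sqrt N\big(\hat M-M(\theta^0)\big)\xrightarrow{d}\text{Normal}(0,\Sigma)\tag{4}$$

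for some $\mathfrak F$-measurable $\Sigma$. Define the target function

$$Q(\tilde\theta)=N\|\hat M-M(\tilde\theta)\|^2+\|\tilde\theta\|^2.$$

Let $\hat K$ be the smallest number of factors for which $\min Q\le\sqrt N$, and let $\hat\theta$ minimize $Q$ with $\hat K$ factors. The second term in $Q$ takes the place of a compactness assumption.

The map $M$ is affine in $\tilde\varphi$ and in each $\tilde f_t$ separately, so alternating minimization consists of ridge regressions. The problem is not convex, and our results concern a global minimizer. Its dimension does not depend on $N$.

### 3.2 Dynamic Rotations

Call a sequence $(B_t)_{t\in\mathbb Z}$ of invertible $K\times K$ matrices a *dynamic rotation* if $\Gamma B_t$ and all $B_t^\top R_hB_{t-h}$ are independent of $t$. Constant sequences always qualify. Define also

$$\mathcal A=\{a\in\mathbb R^K: R_ha=R_h^\top a=0\text{ for all }h\le H\}.$$

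A dynamic rotation and a vector $a\in\mathcal A$ produce the parameter

$$\tilde f_t=B_t^{-1}(f_t-a),\quad\tilde\alpha=\alpha+\Gamma a,\quad\tilde\Gamma=\Gamma B_t,\quad\tilde R_h=B_t^\top R_hB_{t-h},\quad\tilde\rho_h=\rho_h.\tag{5}$$

Substitution shows that it has the same moments as $\theta^0$. Let $\mathcal E$ be the set of all parameters (5). The next result, proved in Appendix A, says when dynamic rotations reduce to ordinary ones.

**Proposition 1 (Constant Rotations).**

*(a) If $r=K$, every dynamic rotation is constant.*

*(b) Fix $\Gamma$ with $r<K$, and let $r+H\ge K+1$. For almost every $(R_1,\dots,R_H)$, every dynamic rotation is constant if $\Gamma\ne0$, and has the form $B$ or $(-1)^tB$ if $\Gamma=0$.*

*(c) Let $H\ge2$, and let $R_1$ and $R_2+R_2^\top$ be symmetric positive definite. A dynamic rotation for which $\tilde R_1$ is also symmetric positive definite is constant.*

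Part (c) covers time-reversible, positively autocorrelated loadings, including static ones.

## 4 Identification and Consistency

### 4.1 The Rank Condition

**Condition 1 (Rank Condition).** *For every nonzero subspace $S\subseteq\ker\Gamma$, at least $\dim S+1$ of the matrices $R_1,\dots,R_H$ are not identically zero on $S$. The same holds for $R_1^\top,\dots,R_H^\top$.*

Set

$$d=L(K+1)+H(K^2+K+1),\qquad \ell=H(2K^2+3)+1,\qquad T_0=H+(2d+1)\ell.$$

The length $T_0$ is a conservative bound that covers every parameter value. We do not claim it is minimal.

**Theorem 1 (Global Identification).** *Fix $\varphi$ and $T\ge T_0$. The following hold for almost every factor path.*

*(a) Suppose Condition 1 holds. Then no parameter with fewer than $K$ factors has moments $M(\theta^0)$, and the set of $K$-factor parameters with these moments is exactly $\mathcal E$.*

*(b) Suppose Condition 1 fails and $\ker R_h=\ker R_h^\top$ for each $h$. Then either a $(K-1)$-factor parameter has moments $M(\theta^0)$, or there are $K$-factor parameters arbitrarily close to $\theta^0$ that have these moments and whose factor path belongs to no member of $\mathcal E$.*

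The kernel restriction in (b) holds if each $R_h$ is symmetric or nonsingular. In the nonsingular case, taking $S=\ker\Gamma$ reduces Condition 1 to a count.

**Corollary 1 (Order Condition).** *If $R_1,\dots,R_H$ are nonsingular, the conclusion of Theorem 1(a) holds if and only if $r=K$ or $r+H\ge K+1$.*

The proof is in Appendix B. Its outline is as follows. For $t>H$, system (3) reads

$$\begin{pmatrix}b_t\\(m_{t,h})_h\end{pmatrix}=\begin{pmatrix}\alpha\\(\rho_h)_h\end{pmatrix}+U_t^\top f_t,\qquad U_t=[\Gamma^\top,R_1f_{t-1},\dots,R_Hf_{t-H}].\tag{6}$$

A competing parameter may be chosen with knowledge of the whole sample. A dimension count shows that this helps it on at most $d$ dates. So there is a long run of dates on which its factors behave as independent indeterminates.

On that run, (6) expresses $f_t$ as an affine function of $\tilde f_t$, with coefficients that might depend on the past. Condition 1 allows any one lag to be dropped from (6). The coefficients therefore depend on no earlier date of the run. Matching coefficients gives (5) on the run, and a linear argument extends it to all dates.

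The failure in (b) cannot in general be repaired by using other statistics. Let $\eta$ and $\mu$ be independent centered Gaussian processes, independent of the instruments and factors. Give them zero autocovariances beyond lag $H$ and variances $\kappa I$ and $\kappa$, with $\kappa$ large. Take a nearby parameter from (b) and change the variance of $\mu_{i,t}$ to $\kappa(1+\|f_t\|^2-\|\tilde f_t\|^2)$. The distribution of the sample is then the same under both factor paths.

### 4.2 Estimator Convergence

Estimation needs a quantitative form of Theorem 1, which Appendix B.4 supplies.

**Proposition 2 (Error Bound).** *Under Condition 1, for $T\ge T_0$ and almost every factor path:*

*(a) $M(\theta^0)$ is at positive distance from the set of moments of parameters with fewer than $K$ factors.*

*(b) For each $\kappa<\infty$ there is $C<\infty$ such that $\operatorname{dist}(\tilde\theta,\mathcal E)\le C\|M(\tilde\theta)-M(\theta^0)\|$ for all $K$-factor parameters with $\|\tilde\theta\|\le\kappa$.*

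**Theorem 2 (Consistency and Rate).** *Let Condition 1 hold, fix $T\ge T_0$, and let $N\to\infty$. Then $\Pr(\hat K=K)\to1$, and there are $\theta^*_N\in\mathcal E$ with $\theta_N^*=O_p(1)$ and*

$$\hat\theta-\theta^*_N=O_p(N^{-1/2}).$$

*Proof.* Condition on $\mathfrak F$. By (4), $Q(\theta^0)=O_p(1)$. By Proposition 2(a), with probability tending to one the minimum of $Q$ over fewer than $K$ factors exceeds a positive multiple of $N$. Hence $\Pr(\hat K=K)\to1$.

On that event $Q(\hat\theta)\le Q(\theta^0)$. This gives $\hat\theta=O_p(1)$ and $M(\hat\theta)-M(\theta^0)=O_p(N^{-1/2})$. Proposition 2(b) completes the proof. □

## 5 Asymptotic Distributions

### 5.1 The Regular Case

Call the model *regular* if $\mathcal A=\{0\}$ and one of the following holds:

- every dynamic rotation is constant;
- $L=0$ and every dynamic rotation has the form $(\pm1)^tB$.

By Proposition 1, this is the generic case under the order condition when $\Gamma\neq0$ or $L=0$.

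In a regular model, each transformation (5) extends to an invertible linear map of the whole parameter space that preserves $M$. Let $\psi$ be invariant under these maps and continuously differentiable near $\theta^0$. Examples are $\alpha$ and the factors under a smooth normalization. Write $J(\cdot)$ for the Jacobian of $M$, $J=J(\theta^0)$, $J^+$ for its pseudoinverse, and $\dot\psi$ for the derivative of $\psi$ at $\theta^0$.

**Theorem 3 (Asymptotic Normality).** *In a regular model, under the conditions of Theorem 2 and conditionally on $\mathfrak F$,*

$$\sqrt N\big(\psi(\hat\theta)-\psi(\theta^0)\big)\xrightarrow{d}\text{Normal}\big(0,\ \dot\psi J^+\Sigma(\dot\psi J^+)^\top\big).$$

*Proof.* Write $\theta_N^*=\Lambda_N\theta^0$, where $\Lambda_N$ is the linear map associated with $B_t=(\pm1)^tB$. At $\theta_N^*$ the matrix in (6) is $B_t^\top U_t$, and $U_t$ has rank $K$ (Appendix B.1). Hence $B=O_p(1)$. The factors at $\theta_N^*$ are $\pm B^{-1}f_t$, and the $f_t$ span $\mathbb R^K$, so $B^{-1}=O_p(1)$. Thus $\check\theta=\Lambda_N^{-1}\hat\theta$ equals $\theta^0+O_p(N^{-1/2})$.

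The first-order condition is $J(\hat\theta)^\top(\hat M-M(\hat\theta))=\hat\theta/N$. Since $J(\check\theta)=J(\hat\theta)\Lambda_N$ and $M(\check\theta)=M(\hat\theta)$, a Taylor expansion gives

$$J^\top\big(\hat M-M(\theta^0)-J(\check\theta-\theta^0)\big)=O_p(1/N).$$

By Lemma 4 in Appendix B.4, every vector in $\ker J$ is tangent to $\mathcal E$, on which $\psi$ is constant. So $\dot\psi=\dot\psi J^+J$. Since $\psi(\hat\theta)=\psi(\check\theta)$,

$$\psi(\hat\theta)-\psi(\theta^0)=\dot\psi J^+(\hat M-M(\theta^0))+o_p(N^{-1/2}),$$

and (4) applies. □

### 5.2 Factor Asymptotics in Long Panels

For arbitrary $T\ge T_0$, obtain $\hat\varphi$ from the first $T_0$ dates. To estimate $f_t$, minimize $Q$ on a window of $T_0$ consecutive dates containing $t$, holding $\hat\varphi$ fixed.

**Theorem 4 (A Single Rotation for All Dates).** *Let the panel be strictly stationary in $t$. Suppose Condition 1 holds, $\mathcal A=\{0\}$, and every dynamic rotation is constant. There is a random matrix $\hat B$, the same for all $t$, such that $\hat B$ and $\hat B^{-1}$ are $O_p(1)$ and*

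$$\lim_{\kappa\to\infty}\ \limsup_{N\to\infty}\ \sup_t\ \Pr\big(\sqrt N\,\|\hat f_t-\hat B^{-1}f_t\|>\kappa\big)=0.$$

The proof is in Appendix C.

Some restriction on dynamic rotations is needed here, even if $\varphi$ is known. Take $K=2$ and $L=0$. Let $\mu$ be standard Gaussian white noise, and let $\eta$ be Gaussian with autocovariances $\lambda^{|h|}I$, where $0<\lambda<1$. Given a path with $\|f_t\|\le1$, rotate $f_t$ through the angle $t/T$.

Entry $(t,s)$ of an individual's covariance matrix changes by at most $\lambda^{|t-s|}|t-s|/T$. Both covariance matrices dominate $I$, so the Kullback–Leibler divergence per individual is at most half their squared Frobenius distance. For the whole sample it is $O(N/T)$. When $T/N\to\infty$, this drift cannot be detected.

## 6 Applications

### 6.1 Characteristics versus Covariances

When $x_{i,t}$ is an excess return, $\alpha=0$ says that characteristics earn a premium only through exposures. The first equation in (3) is unchanged when $(\alpha,f_t)$ is replaced by $(\alpha+\Gamma a,f_t-a)$, for any $a$. The literature therefore normalizes $\Gamma^\top\alpha=0$ (Kelly, Pruitt, and Su 2019b; Choi and Yuan 2025).

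This normalization hides the alternative of Daniel and Titman (1997). If $\mathbb Ef_t=0$ and $\alpha$ is a nonzero vector in the column space of $\Gamma$, exposures earn nothing and characteristics earn a premium. Yet the normalized $\alpha$ is zero. Theorem 1 says how much of this ambiguity the residuals remove.

**Corollary 2 (Pricing Errors).** *Under the conditions of Theorem 1(a), the identified set for $\alpha$ is $\alpha+\Gamma\mathcal A$. If some $R_h$ is nonsingular, all of $\alpha$ is identified and $\hat\alpha-\alpha=O_p(N^{-1/2})$.*

The mechanism is easiest to see when $r=K$. In a suitable basis, IPCA delivers $g_t=f_t-a$ and $\alpha+\Gamma a$ for an unknown $a$. Then

$$m_{t,1}=g_t^\top R_1g_{t-1}+g_t^\top R_1a+a^\top R_1g_{t-1}+\text{constant}.$$

A linear regression over time gives $R_1$ and $R_1a$. If $R_1$ is nonsingular, these give $a$ and then $\alpha$.

### 6.2 Factors That PCA and IPCA Miss

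Take the Gaussian model of Section 5.2 with any $K$ and $\|f_t\|\le 1$. Instruments may be present, with $\Gamma=0$. The slopes $b_t$ are then constant and carry no information about the factors. The $T\times T$ covariance matrix of the residuals, given $\mathfrak F$, has norm at most $1+(1+\lambda)/(1-\lambda)$ for every $T$. So there is no diverging eigenvalue of the kind on which PCA relies.

Nevertheless, $K+1$ lags identify all $K$ factors, for every $\lambda\in(0,1)$. Among models with symmetric positive definite $R_1$, they do so up to one constant rotation.

For returns, $m_{t,h}$ is the payoff of a portfolio that weights stocks by their residual $h$ periods earlier. Grundy and Martin (2001) observed that the exposures of momentum portfolios depend on past factor realizations. Corollary 1 shows that this dependence can be inverted: $K+1$ such portfolios determine $K$ latent factors.

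# Appendix

## A Proof for Section 3

*Proof of Proposition 1.* Part (a) holds because $\Gamma$ is injective and $\Gamma B_t$ is constant.

(b) The matrices $G_t=B_{t+1}B_t^{-1}$ satisfy $\Gamma G_t=\Gamma$ and $G_t^\top R_hG_{t-h}=R_h$. Hence $X_t=G_t-I$ and $Y_t=G_t^{-1}-I$ solve the linear system

$$\Gamma X_t=0,\qquad X_t^\top R_h=R_hY_{t-h},\qquad Y_t^\top R_h=R_hX_{t-h}.$$

Restrict the system to four consecutive dates. Its solution space has minimal dimension for all $(R_h)$ outside a proper algebraic set, so one example suffices to bound that dimension.

Note that $H\ge2$. Take $R_1=I$ and $R_2=D$, diagonal with distinct positive entries. Lag one forces $(X_t,Y_t)$ to alternate between $(X,Y)$ and $(Y^\top,X^\top)$. Lag two gives $X^\top D=DY$ and $YD=DX^\top$. So $X^\top$ commutes with $D^2$, which makes $X$ diagonal and $Y=X$.

If $\Gamma\ne0$, choose the basis in advance so that one row of $\Gamma$ has no zero entry. Then $X=0$. So generically $G_t=I$ for all $t$.

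If $\Gamma=0$ and $K\ge2$, then $H\ge3$. Taking $R_3$ to be the matrix of ones forces $X$ to be scalar, which is automatic for $K=1$. A common scalar value of all $X_t,Y_t$ solves the system for every $(R_h)$, so generically these are the only solutions. Then $G_t=G_t^{-1}$ is a scalar matrix independent of $t$, and equals $I$ or $-I$.

(c) Replace $B_t$ by $R_1^{1/2}B_t\tilde R_1^{-1/2}$ and $R_2$ by $R_1^{-1/2}R_2R_1^{-1/2}$. Then $B_t^\top B_{t-1}=I$, so $B_t$ alternates between some $B$ and $(B^\top)^{-1}$. Lag two gives $PR_2P=R_2$ for $P=BB^\top$. With $W=R_2+R_2^\top$, this implies $(W^{1/2}PW^{1/2})^2=W^2$. Uniqueness of the positive square root gives $P=I$, so $B_t$ is constant. □

## B Proofs for Section 4

### B.1 Some Modular Lemmas

**Lemma 1 (Generic Rank).** *Let $W\subseteq\mathbb R^K$ be a subspace and $\mathcal H$ a set of lags. Suppose that for each subspace $S\subseteq W$, at least $\dim S$ of the matrices $R_h^\top$, $h\in\mathcal H$, are nonzero on $S$. Then for almost every $(y_h)_{h\in\mathcal H}$, no nonzero $w\in W$ is orthogonal to all the vectors $R_hy_h$.*

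*Proof.* We use Rado's (1942) theorem in the form given by Perfect (1969). For subspaces $V_h$ of a finite-dimensional space, the largest rank of a family $v_h\in V_h$ is

$$\min_{\mathcal H'\subseteq\mathcal H}\Big(\dim\sum_{h\in\mathcal H'}V_h+|\mathcal H\setminus\mathcal H'|\Big).$$

Let the columns of $P$ be a basis of $W$, and let $V_h$ be the column space of $P^\top R_h$. The subspace $S=\{w\in W:R_h^\top w=0\text{ for }h\in\mathcal H'\}$ has dimension $\dim W-\dim\sum_{\mathcal H'}V_h$. By hypothesis $|\mathcal H\setminus\mathcal H'|\ge\dim S$. So the largest rank is $\dim W$, and some minor of that order of $[P^\top R_hy_h]_h$ is a nonzero polynomial in $y$. □

Let $\mathbb F_0$ be the field generated over $\mathbb Q$ by the entries of $\varphi$. Under Condition 1, almost every path has the following properties.

**(G1)** The $KT$ entries of $f_1,\dots,f_T$ are algebraically independent over $\mathbb F_0$.

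**(G2)** For $t>H$, $U_t$ has rank $K$ even after any one of its last $H$ columns is deleted. For $t\le T-H$, the matrix $U_t^-=[\Gamma^\top,R_1^\top f_{t+1},\dots,R_H^\top f_{t+H}]$ has rank $K$.

Property (G1) holds because $\mathbb F_0$ is countable. Property (G2) is Lemma 1 with $W=\ker\Gamma$, applied to the $R_h$ and to their transposes. In B.2 and B.4 we fix such a path.

**Lemma 2 (Dropping One Lag).** *Let $\mathbb F\subset\mathbb R$ be a field and $\mathcal I$ a finite interval of dates. Let $y_s,z_s\in\mathbb R^K$ for $s\in\mathcal I$, with the entries of all the $y_s$ algebraically independent over $\mathbb F$. Suppose that for each $s\in\mathcal I$ and each $h\in\{1,\dots,H\}$ one can write $z_s=a+By_s$, where the entries of $a$ and $B$ lie in*

$$\mathbb F\big(y_j,z_j:\ j\in\mathcal I,\ s-H\le j<s,\ j\ne s-h\big).$$

*Then $z_s=a_s+B_sy_s$ for all $s\in\mathcal I$, with the entries of $a_s$ and $B_s$ in $\mathbb F$.*

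*Proof.* Use induction on $s$. The earlier $z_j$ have entries in $\mathbb F(y_j)$. So the coefficients $(a,B)$ obtained for lag $h$ are rational functions over $\mathbb F$ of the $y_j$ with $j\in\mathcal I\cap[s-H,s-1]$ and $j\ne s-h$.

The number $1$ and the entries of $y_s$ are linearly independent over $\mathbb F(y_j:j<s)$. Hence $(a,B)$ is the same for every $h$. Its entries are thus rational functions of independent indeterminates that involve none of them, and so lie in $\mathbb F$. □

**Lemma 3 (Extension).** *Consider a system of affine equations in unknowns $w_t\in\mathbb R^q$, $t\in\mathbb Z$. Suppose it is invariant under time shifts and each equation involves at most $H+1$ consecutive dates. A solution on an interval means a solution of the equations contained in that interval. Suppose that in any solution on $H+1$ dates, each end value is determined by the other $H$ values. Then every solution on at least $H+qH+1$ consecutive dates extends to $\mathbb Z$.*

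*Proof.* Let $Z_k$ be the affine space of solutions on $k$ consecutive dates. It is nonempty for $k\le H+qH+1$. For $k\ge H$, the two restriction maps $Z_{k+1}\to Z_k$, which drop the first or the last date, are injective.

Since $\dim Z_H\le qH$, we have $\dim Z_{k+1}=\dim Z_k$ for some $k$ between $H$ and $H+qH$. For this $k$ both maps are bijective. So any solution on $k$ or more dates extends by one date at either end, using its $k$ nearest values. Repeat. □

### B.2 Proof of Theorem 1(a)

Let $\tilde\theta$ have $\tilde K\le K$ factors and $M(\tilde\theta)=M(\theta^0)$. Define $\tilde U_t$ as in (6). For $t>H$,

$$U_t^\top f_t=\tilde U_t^\top\tilde f_t+\begin{pmatrix}\tilde\alpha-\alpha\\(\tilde\rho_h-\rho_h)_h\end{pmatrix}.\tag{7}$$

*Step 1: Counting.* For $t\ge H$, let $\mathbb F_t=\mathbb F_0(\tilde\varphi,f_j,\tilde f_j:j\le t)$, and let $\tau_t$ be its transcendence degree over $\mathbb F_0$. The vector $\tilde\varphi$ has at most $d-HK$ entries, so $\tau_H\le d+HK$. By (G1), $\tau_T\ge KT$.

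Since $U_t$ has rank $K$, (7) gives $\mathbb F_t=\mathbb F_{t-1}(\tilde f_t)$ for $t>H$. Thus $\tau_t-\tau_{t-1}\le\tilde K$, while

$$\sum_{t=H+1}^T\big[K-(\tau_t-\tau_{t-1})\big]=K(T-H)-\tau_T+\tau_H\le d.$$

As $T-H>d$, this forces $\tilde K=K$, which is the first claim.

Call $t>H$ *free* if the entries of $\tilde f_t$ are algebraically independent over $\mathbb F_{t-1}$. The same inequality shows that at most $d$ such dates are not free. Hence there is an interval $\mathcal I=\{n+1,\dots,n+\ell\}$ of free dates with $n\ge H$. The entries of $(\tilde f_s)_{s\in\mathcal I}$ are algebraically independent over $\mathbb F_n$.

*Step 2: The relation is affine on $\mathcal I$.* Fix $s\in\mathcal I$ and $h\le H$. By (G2), we can solve (7) for $f_s$ without its lag-$h$ row. The solution is affine in $\tilde f_s$, and its coefficients do not involve date $s-h$. Lemma 2, with $\mathbb F=\mathbb F_n$, gives

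$$f_s=a_s+B_s\tilde f_s,\qquad s\in\mathcal I,$$

with coefficients in $\mathbb F_n$.

Substitute this into the equality of moments. By algebraic independence, the resulting polynomials in $(\tilde f_s)_{s\in\mathcal I}$ have equal coefficients. For $s\in\mathcal I$,

$$\Gamma B_s=\tilde\Gamma,\qquad\tilde\alpha=\alpha+\Gamma a_s,\tag{8}$$

and whenever also $s-h\in\mathcal I$,

$$B_s^\top R_hB_{s-h}=\tilde R_h,\quad B_s^\top R_ha_{s-h}=0,\quad a_s^\top R_hB_{s-h}=0,\quad\tilde\rho_h=\rho_h+a_s^\top R_ha_{s-h}.\tag{9}$$

*Step 3: Invertibility and the intercept.* Let $\mathcal I_1$ and $\mathcal I_2$ be $\mathcal I$ with $H$ and $2H$ dates, respectively, removed from each end. Then $|\mathcal I_1|=H+2K^2H+1$ and $|\mathcal I_2|>H$.

Suppose $B_sv=0$ for some $s\in\mathcal I_1$ and $v\ne0$. By (8) and (9), $\tilde\Gamma v=0$ and $\tilde R_hv=\tilde R_h^\top v=0$ for all $h$. In a basis ending with $v$, the last factor drops out of $M(\tilde\theta)$. A $(K-1)$-factor parameter then fits, contrary to Step 1. So $B_s$ is invertible on $\mathcal I_1$.

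Condition 1, applied to lines, gives

$$\ker\Gamma\cap\bigcap_h\ker R_h=\ker\Gamma\cap\bigcap_h\ker R_h^\top=\{0\}.\tag{10}$$

By (8) and (9) on $H+1$ consecutive dates of $\mathcal I_1$, property (10) also holds for $(\tilde\Gamma,\tilde R_h)$.

For $s\in\mathcal I_2$, (9) gives $a_s\in\mathcal A$ and $\tilde\rho_h=\rho_h$. Since $\Gamma a_s$ is constant, (10) shows that $a_s$ equals a single vector $a$ on $\mathcal I_2$.

*Step 4: Extension to a dynamic rotation.* On $\mathcal I_1$, the pairs $(A_t,B_t)=(B_t^{-1},B_t)$ solve the affine system

$$\Gamma B_t=\tilde\Gamma,\qquad\tilde\Gamma A_t=\Gamma,\qquad B_t^\top R_h=\tilde R_hA_{t-h},\qquad A_t^\top\tilde R_h=R_hB_{t-h}.$$

By (10) for both parameters, each end value of a solution on $H+1$ dates is determined by the others. Lemma 3, with $q=2K^2$, extends the solution from $\mathcal I_1$ to $\mathbb Z$. From now on $(A_t,B_t)$ denotes this extension.

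We check that $E_t=B_tA_t$ remains the identity. The system gives $\Gamma E_t=\Gamma$ and

$$E_t^\top R_h=A_t^\top\tilde R_hA_{t-h}=R_hE_{t-h}.$$

If $E_t=I$ on $H$ consecutive dates, (10) therefore gives $E_t=I$ on the two adjacent dates. By induction $A_t=B_t^{-1}$ for all $t$. So $(B_t)$ is a dynamic rotation, and it carries $\varphi$ to $\tilde\varphi$ as in (5).

*Step 5: Continuation.* Put $g_t=a+B_t\tilde f_t$ for $1\le t\le T$. Then $M(\varphi,g)=M(\tilde\theta)=M(\varphi,f)$, and $g=f$ on $\mathcal I_2$.

If $g=f$ on the $H$ dates before $t$, then $U_t^\top(g_t-f_t)=0$. If $g=f$ on the $H$ dates after $t$, then $(U_t^-)^\top(g_t-f_t)=0$. By (G2) and induction in both directions, $g=f$ everywhere. Hence $\tilde\theta\in\mathcal E$. □

### B.3 Proof of Theorem 1(b)

Under the kernel restriction, the two halves of Condition 1 coincide. Let $S$ be a violating subspace of minimal dimension $k$, and let the columns of $P$ be a basis of it. Let $\mathcal H$ be the set of lags with $R_hP\ne0$, so that $|\mathcal H|\le k$.

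If $\mathcal H$ is empty, any direction in $S$ drops out of (3), and a $(K-1)$-factor parameter fits.

Otherwise, any $|\mathcal H|$-dimensional subspace of $S$ also violates the condition, so $|\mathcal H|=k$ by minimality. Minimality also gives the hypothesis of Lemma 1 with $W=S$. Hence, for almost every path and each $t$, the vectors $P^\top R_hf_{t-h}$ with $h\in\mathcal H$ and $h<t$ are linearly independent.

Keep $\alpha$, $\Gamma$, and all $R_h$. Set $\tilde\rho_h=\rho_h+\varepsilon$ for $h\in\mathcal H$, and $\tilde\rho_h=\rho_h$ otherwise. Define $\tilde f_t=f_t+Py_t$ recursively, where $y_t$ is the minimum-norm solution of

$$(f_t+Py_t)^\top R_h\tilde f_{t-h}+\tilde\rho_h=m_{t,h},\qquad h\in\mathcal H,\ h<t.$$

By induction on $t$, these systems have full row rank for small $\varepsilon$, and $y_t\to0$ as $\varepsilon\to0$. The other moments are unchanged, because $\Gamma P=0$ and $R_hP=R_h^\top P=0$ for $h\notin\mathcal H$. Thus $M(\tilde\theta)=M(\theta^0)$.

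Fix $h\in\mathcal H$. The sample contains $K^2+1$ disjoint pairs $\{t-h,t\}$. So for almost every path the vectors $(1,f_t\otimes f_{t-h})$ span $\mathbb R^{1+K^2}$. The same is true of $\tilde f$ for small $\varepsilon$. Any parameter with factor path $\tilde f$ and moments $M(\theta^0)$ must therefore have lag-$h$ intercept $\rho_h+\varepsilon$. For $\varepsilon\ne0$, no member of $\mathcal E$ does. □

### B.4 Proof of Proposition 2

**Lemma 4 (Null Directions of the Jacobian).** *Under the conditions of Proposition 2, let $\tilde\theta\in\mathcal E$ and $V=\ker J(\tilde\theta)$. There is a smooth map $\Psi:V\to\mathcal E$ with $\Psi(\xi)=\tilde\theta+\xi+o(\|\xi\|)$.*

*Proof.* By (5), $\tilde U_t=B_t^\top U_t$ and $\tilde U_t^-=B_t^\top U_t^-$. So (G2) and (10) hold for $\tilde\theta$. A vector $\xi=(\dot\varphi,v_1,\dots,v_T)$ lies in $V$ exactly when

$$\dot\alpha+\dot\Gamma\tilde f_t+\tilde\Gamma v_t=0,\qquad\dot\rho_h+\tilde f_t^\top\dot R_h\tilde f_{t-h}+v_t^\top\tilde R_h\tilde f_{t-h}+\tilde f_t^\top\tilde R_hv_{t-h}=0.\tag{11}$$

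Let $V_t$ be the space of $(\dot\varphi,v_1,\dots,v_t)$ that solve the equations dated $t$ or earlier. Then $\dim V_H\le d$. For $t>H$, the restriction $V_t\to V_{t-1}$ is injective by (G2), so it is bijective at all but $d$ dates at most.

At most $d$ further dates are not free in the sense of Step 1 of B.2. Since $T-H\ge(2d+1)\ell$, some interval $\mathcal I=\{n+1,\dots,n+\ell\}$ with $n\ge H$ avoids both kinds of exception.

The equations defining $V_n$ have coefficients in $\mathbb F_n$, so $V_n$ has a basis with entries in $\mathbb F_n$. Extend a basis vector to $V_{n+\ell}$. For $s\in\mathcal I$, we can solve (11) for $v_s$ after dropping any one lag, and the solution is affine in $\tilde f_s$. Lemma 2 gives $v_s=a_s+X_s\tilde f_s$ on $\mathcal I$, with coefficients in $\mathbb F_n$. Matching coefficients in (11), for dates in $\mathcal I$, gives

$$\dot\Gamma=-\tilde\Gamma X_s,\qquad\dot R_h=-X_s^\top\tilde R_h-\tilde R_hX_{s-h},\tag{12}$$

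$$\dot\alpha=-\tilde\Gamma a_s,\qquad\tilde R_h^\top a_s=\tilde R_ha_{s-h}=0,\qquad\dot\rho_h=0.$$

By taking real linear combinations, every $\xi\in V$ has such a representation on $\mathcal I$.

Define $\mathcal I_1$ as in B.2. By (10), $a_s$ equals a single vector $a$ on $\mathcal I_1$, and $a$ is annihilated by all $\tilde R_h$ and $\tilde R_h^\top$. By Lemma 3 with $q=K^2$, $(X_s)$ extends to a solution of (12) on $\mathbb Z$. The vector $(\dot\varphi,(a+X_t\tilde f_t)_t)$ then solves (11) and agrees with $\xi$ on $\mathcal I_1$. By (G2) and induction in both directions, it equals $\xi$.

Choose $(a,X)$ for each vector of a basis of $V$, and extend the choice linearly. Put $D_t=X_{t+1}-X_t$. By (12), $\tilde\Gamma D_t=0$ and $D_t^\top\tilde R_h=-\tilde R_hD_{t-h}$. Therefore

$$\tilde\Gamma e^{-D_t}=\tilde\Gamma,\qquad(e^{-D_t})^\top\tilde R_he^{-D_{t-h}}=\tilde R_h.$$

So $C_1=e^{-X_1}$ and $C_{t+1}=e^{-D_t}C_t$ define a dynamic rotation for $\tilde\theta$, with $C_t=I-X_t+o(\|\xi\|)$.

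Let $\Psi(\xi)$ be the result of applying (5) to $\tilde\theta$ with rotation $(C_t)$ and shift $-a$. It has moments $M(\theta^0)$, so it lies in $\mathcal E$ by Theorem 1(a). Its first-order expansion is $\tilde\theta+\xi$. □

*Proof of Proposition 2.* (a) By (6) and (G2), $f_{H+1},\dots,f_T$ are rational functions over $\mathbb F_0$ of $f_1,\dots,f_H$ and $M(\theta^0)$. By (G1), some $K(T-H)$ entries of $M(\theta^0)$ are then algebraically independent over $\mathbb Q$.

A $(K-1)$-factor parameter has at most $d-HK+(K-1)T$ entries. This is less than $K(T-H)$ because $T>d$. So the corresponding entries of the $(K-1)$-factor moment map satisfy a nonzero polynomial identity with rational coefficients. That polynomial vanishes on the closure of the map's image but not at $M(\theta^0)$. Smaller numbers of factors are covered by padding with zeros.

(b) Fix $\tilde\theta\in\mathcal E$. By Lemma 4 and the inverse function theorem, every parameter near $\tilde\theta$ has the form $\Psi(\xi)+w$ with $\xi\in V$ and $w\in V^\perp$ small. Its distance to $\mathcal E$ is at most $\|w\|$, and

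$$M(\Psi(\xi)+w)-M(\theta^0)=\int_0^1J(\Psi(\xi)+uw)\,w\,du.$$

Since $J(\tilde\theta)$ is injective on $V^\perp$, the right-hand side has norm at least a positive multiple of $\|w\|$ in a small enough neighborhood.

By Theorem 1(a), $\mathcal E$ is a level set of $M$ and hence closed. Finitely many such open neighborhoods cover its intersection with the ball of radius $\kappa$. The rest of the ball is compact, and on it $\|M(\cdot)-M(\theta^0)\|$ is bounded away from zero. □

## C Proof for Section 5

*Proof of Theorem 4.* Work on the event $\hat K=K$. Write $\varphi\circ B$ for the result of applying a constant rotation $B$ to $\varphi$. Theorem 2 and the first paragraph of the proof of Theorem 3 give $\hat\varphi=\varphi\circ\hat B+O_p(N^{-1/2})$, where $\hat B$ and $\hat B^{-1}$ are $O_p(1)$.

Let $W$ be any window of $T_0$ dates. By stationarity, the joint law of its factors $f_W$ and sample moments does not depend on $W$. The constant in Proposition 2(b) depends on $W$ only through $f_W$. So all the stochastic bounds below are uniform in $W$.

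The candidate $(\hat\varphi,\hat B^{-1}f_W)$ has $Q=O_p(1)$. The minimizer $(\hat\varphi,\hat f_W)$ is therefore $O_p(1)$ and matches the population moments up to $O_p(N^{-1/2})$. By Proposition 2(b), there is a constant rotation $B_W$ with

$$\|\hat\varphi-\varphi\circ B_W\|+\|\hat f_W-B_W^{-1}f_W\|=O_p(N^{-1/2}).$$

As before, $B_W$ and $B_W^{-1}$ are $O_p(1)$. It remains to compare $B_W$ with $\hat B$.

If $\varphi\circ G=\varphi$, then $(G^t)_t$ is a dynamic rotation, so $G=I$. Hence $B\mapsto\varphi\circ B$ is injective. If $\Gamma X=0$ and $X^\top R_h+R_hX=0$ for all $h$, then $\varphi\circ e^{uX}=\varphi$ for all $u$, so $X=0$. Hence the map is an immersion.

A smooth injective immersion has a Lipschitz inverse on the image of each compact set. Since $\varphi\circ B_W-\varphi\circ\hat B=O_p(N^{-1/2})$, it follows that $B_W-\hat B=O_p(N^{-1/2})$. Thus $\hat f_W-\hat B^{-1}f_W=O_p(N^{-1/2})$, uniformly in $W$. □
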